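# Worst-case prediction for convex families of quantum experiments reduces to shadow tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum machine learning (ML) model can measure the outputs of many runs of an experiment jointly. It can also control the runs coherently, so that what leaves one run shapes what enters the next. We prove that the second ability saves at most polynomially many runs when the unknown process belongs to a closed convex family. Suppose that some quantum ML model uses $N_{\rm Q}$ runs to predict, with constant accuracy, the expected outcome on any $n$-bit input. Then $\mathcal O(n^4N_{\rm Q}^2)$ runs give nearly the same accuracy, on all inputs at once, to a model that only sends classically chosen quantum probes through the process and applies shadow tomography to the outputs. The bound is independent of the output dimension and the Kraus rank, and it holds even against indefinite causal order. A similar bound holds for arbitrary tasks on families of polynomial-size circuits, convex or not. The exponent two is optimal, and for unrestricted families the gap can be exponential. For convex families, it follows that every superpolynomial advantage over models that use arbitrary probes but measure after each run is witnessed by incompatible measurements on a single run. We count runs, not computation time.

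## I. INTRODUCTION

Huang, Kueng and Preskill [1] asked how much a quantum computer can help a scientist who wants to predict

$$f_{\mathcal E}(x)=\operatorname{tr}\big(O\,\mathcal E(|x\rangle\langle x|)\big).\tag{1}$$

Here $x$ is an $n$-bit description of an experiment, $\mathcal E$ is an unknown process, and $O$ is a known observable. For error averaged over $x$, they bounded the advantage in every learning problem by a polynomial. For worst-case error they gave an example of exponential advantage: predicting all Pauli observables of a state. Further examples followed [2, 3].

These examples do not tell us what else is possible in the worst case. The Pauli learner only stores outputs and measures them together, a form of shadow tomography [4]. A general quantum ML model may also feed outputs back into the process, correct errors between runs, and amplify amplitudes. Could such coherent control give exponential advantages of a different kind?

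We show that it cannot when the family of possible processes is convex. Convex families include all channels, Pauli channels, channels with a prescribed symmetry, and the Pauli example of [1]. Convexity also has an operational meaning. If an apparatus fluctuates independently from run to run among the members of some family, then the process being learned lies in the convex hull of that family.

Our main result converts any quantum ML model for a convex family into one that needs no coherent control. The number of runs is squared, up to a polynomial in $n$ and logarithmic factors. The result extends to unions of exponentially many convex sets, and so to processes with polynomial-size circuits. It also shows that, for convex families, the uncertainty principle behind the Pauli example underlies every superpolynomial advantage of quantum memory.

The closest precedents combine the hybrid argument [7] with a halving strategy to simulate quantum queries to a small set of Boolean functions [8, 9]. Our families may have exponentially many parameters, and our quantum models need not order their runs in time, so both steps have to be replaced. Appendix A discusses earlier work in more detail.

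## II. MACHINE LEARNING SETTINGS

The process $\mathcal E$ is a channel (a CPTP map) from $n$ to $m$ qubits. It belongs to a known family $\mathcal F$, and $\|O\|\le1$. All Hilbert spaces are finite dimensional. A *probe* is a state $\omega$ of the input and a reference system, and we write $\mathcal E[\omega]=(\mathcal E\otimes\mathcal I)(\omega)$.

*a. Quantum (Q) ML.* An *$N$-run strategy*, $N\ge1$, is a completely positive map $\Lambda$ such that $\Lambda(J(\mathcal E_1)\otimes\cdots\otimes J(\mathcal E_N))$ has unit trace for all channels $\mathcal E_1,\dots,\mathcal E_N$. Here $J$ is the unnormalized Choi matrix. Learning produces the state

$$\rho_{\mathcal E}=\Lambda\big(J(\mathcal E)^{\otimes N}\big).\tag{2}$$

This includes every *sequential* circuit that alternates runs with quantum processing, as in [1]. It also includes all strategies with indefinite causal order [11, 12].

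The model has *error $\epsilon$* if for each $x$ there is a measurement whose outcome on $\rho_{\mathcal E}$ is within $\epsilon$ of $f_{\mathcal E}(x)$ with probability at least $2/3$, for every $\mathcal E\in\mathcal F$. The model only has to answer one input, revealed after learning. This weak requirement strengthens our upper bounds.

*b. Passive (P) ML.* Learning proceeds in rounds. In each round the model chooses a probe $\omega$ from its classical record, collects copies of $\mathcal E[\omega]$ at one run each, and measures them jointly. Only classical data survive the round. Probes of different runs are unentangled, and no output ever re-enters the process.

The result is a classical function $h$. The model has error $\epsilon$ if $\max_x|h(x)-f_{\mathcal E}(x)|\le\epsilon$ with probability at least $2/3$, for every $\mathcal E\in\mathcal F$.

*c. Incoherent ML.* This is passive ML with one run per round. The classical ML of [1] is the special case with probes $|x\rangle\langle x|$. The two settings coincide for processes that begin by measuring their input in the computational basis.

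## III. CONVEX FAMILIES

**Theorem 1.** *Let $\mathcal F$ be a union of $K$ closed convex sets of channels. Suppose a quantum ML model has error $\epsilon$ on $\mathcal F$ with $N_{\rm Q}$ runs. Then for all $\gamma\in(0,1]$ and $\delta\in(0,1/3]$, a passive ML model achieves*

$$\max_x|h(x)-f_{\mathcal E}(x)|\le\epsilon+\gamma$$

*with probability at least $1-\delta$, for every $\mathcal E\in\mathcal F$, using*

$$N_{\rm P}=\mathcal O\big(N_{\rm Q}^2L^4\big)\ \text{runs},\qquad L=n+\log\frac{KN_{\rm Q}}{\gamma\delta}.\tag{3}$$

Trying every input shows that $\mathcal O(2^n/\epsilon^2)$ runs always suffice. For one convex set and constant $\epsilon,\gamma,\delta$, the bound therefore becomes $\mathcal O(n^4N_{\rm Q}^2)$.

*Proof sketch.* First, we show that any strategy and any reference channel $\Phi$ determine a single probe with the following property. Every channel that the strategy can tell from $\Phi$ changes the output on this probe by an infidelity of $\Omega(1/N_{\rm Q}^2)$. Without a causal order there are no intermediate states to compare. We instead treat the purified output as a bounded holomorphic function of the Stinespring isometry and apply the Schwarz lemma at the boundary.

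Second, we avoid packing nets, which can be doubly exponential in $n$. The learner keeps weights on *statements* of the form "$f_{\mathcal E}(x)\ge\theta$" or "$f_{\mathcal E}(x)\le\theta$". There are only $\mathcal O(2^n/\gamma)$ of them per convex piece. Because Eq. (1) is linear in $\mathcal E$, each statement defines a convex set.

At any time, either some memory state yields predictions that respect the weighted statements, or none does. In the first case we reweight without running an experiment. In the second case the minimax theorem gives one probe, and one observable per statement, that refute part of the weight whatever the true process is. Shadow tomography reads these observables together. True statements are never refuted, which limits how much weight can be lost. Appendices C–E contain the full proof. ∎

Neither the square nor the assumption on $\mathcal F$ can be removed.

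**Proposition 1.**

*(a) For infinitely many $n$ there is a closed convex family on which a sequential quantum ML model has error $1/10$ with $\mathcal O(2^{n/6})$ runs, while passive ML with error below $1/2$ needs $\Omega(2^{n/3})$ runs. The lower bound persists if the probes within a round may be entangled with each other.*

*(b) For every even $n$ there is a family of $K$ channels, with $\log K=\mathcal O(n2^{n/4})$, on which two sequential runs give zero error, while passive ML with error below $1/2$ needs $\Omega(2^{n/4})$ runs.*

The proof is in Appendix F. Part (b) also shows that a nearly linear dependence on $\log K$ is unavoidable in Eq. (3).

## IV. EFFICIENTLY DESCRIBABLE PROCESSES

If $\mathcal F$ has a small cover, we can drop both the convexity of $\mathcal F$ and the linearity of the task. A passive model can then reconstruct the entire final state of the quantum model.

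**Theorem 2.** *There is a universal $c>0$ such that the following holds. Fix an $N$-run strategy and $\eta,\delta\in(0,1/3]$. Suppose $\mathcal F$ is covered by $K$ diamond-norm balls of radius $c\eta^4/N^2$ centered at channels. Put $L=\log(KN/\eta\delta)$.*

*(a) A passive model with $\mathcal O(N^2L^4/\eta^5)$ runs outputs, with probability at least $1-\delta$, a classical description of a state within trace distance $\eta$ of $\rho_{\mathcal E}$.*

*(b) Suppose the strategy is sequential and $1\le k\le N$. If each probe may pass through a circuit containing up to $k$ runs, then $\mathcal O(N^2L^4/(k\eta^5))$ runs suffice.*

For channels built from at most $G$ two-qubit gates on at most $G$ qubits, with ancillas and discarding allowed, discretizing the gates gives $\log K=\mathcal O(G\log(GN/\eta))$. On such processes, coherent control and indefinite causal order give at most a quadratic saving for any bounded-error task, up to a factor polynomial in $G$ and $\log N$.

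## V. THE SOURCE OF EXPONENTIAL ADVANTAGE

The joint measurement is now the only resource separating passive from incoherent ML. Write $b(\rho,\tau)=1-\|\sqrt\rho\sqrt\tau\|_1$ for the infidelity, and regard probability distributions as diagonal states.

**Theorem 3.** *Let $\mathcal F$ be closed and convex, and suppose a quantum ML model has error $\epsilon$ with $N_{\rm Q}$ runs. For all $\beta,\gamma\in(0,1]$, at least one of the following holds.*

*(i) An incoherent ML model has error $\epsilon+\gamma$ with $\mathcal O(L^4/\beta)$ runs, where $L=n+\log(2/\beta\gamma)$.*

*(ii) There are a channel $\Phi\in\mathcal F$, a finite ensemble $\{w_\ell,\mathcal E_\ell\}$ in $\mathcal F$, and a probe $\psi$ such that*

$$\sum_\ell w_\ell\,b\big(\mathcal E_\ell[\psi],\Phi[\psi]\big)=\Omega(1/N_{\rm Q}^2),\tag{4}$$

*whereas every probe $\omega$ and every measurement $\mathcal M$ satisfy*

$$\sum_\ell w_\ell\,b\big(\mathcal M(\mathcal E_\ell[\omega]),\mathcal M(\Phi[\omega])\big)<\beta.\tag{5}$$

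Suppose $N_{\rm Q}$ is polynomial in $n$ and $\gamma$ is constant, but incoherent ML needs exponentially many runs. Then (ii) holds with exponentially small $\beta$. Each term of Eq. (4) is attained by a measurement chosen for that $\ell$ [24]. By Eq. (5), any measurement chosen without knowing $\ell$ retains only an exponentially small part of the signal.

In the Pauli example of [1], $\Phi$ corresponds to the maximally mixed state and the ensemble to the states $(I+P)/2^n$. Theorem 3 finds the same structure in every convex problem with an exponential advantage over incoherent ML.

## VI. CONCLUSION AND OUTLOOK

For convex families and for polynomial-size circuits, one architecture is universal up to polynomial overhead in the number of runs: prepare a probe, run the experiment once, store the output, and measure the stored outputs jointly. Coherent control can supply a further quadratic saving. An exponential saving requires a promise that is not a union of few convex sets.

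Our learner solves exponentially large optimization problems and uses a sizable quantum memory. Finding families on which it is efficient remains open. We have not optimized the power of $L$. We also do not know whether the tradeoff $N^2/k$ of Theorem 2(b) holds for all convex families.

---

**Roadmap.** Appendix A covers related work and Appendix B lists the results we use. Appendices C and D prove the two main lemmas. Appendix E derives Theorems 1–3, and Appendix F proves Proposition 1.

## Appendix A: Related works

*a. Simulating quantum queries.* Servedio and Gortler [8] related quantum and classical membership queries polynomially; see [10] for optimal separations. Aaronson and Ben-David [9] gave a simulation with quadratic overhead times the logarithm of the number of promised inputs. Theorem 2 is an analogue for arbitrary channels, with joint measurements in place of classical queries. Theorem 1 replaces the number of hypotheses by the number of convex pieces. Jerbi et al. [17] showed that efficiently representable unitaries can be learned incoherently.

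*b. Channel discrimination and causal order.* Adaptive and parallel strategies have been compared for two channels [15] and for two composite hypotheses [16]. Under indefinite causal order, the polynomial method remains valid [13], and divergence bounds for pairs of channels have been studied [14]. Our application needs one probe that serves all alternatives simultaneously. For circuits this follows from the hybrid argument [7]. We are not aware of an earlier version for general strategies.

*c. Convex statistics.* The link between linear functionals on convex models and Hellinger testing is classical [18]. The observables in Appendix D are quantum counterparts of the minimax detectors of [19]. Appendix E uses standard multiplicative weights [20].

*d. Shadow tomography.* The task is due to Aaronson [4]. Its dimension-free solution [5, 6] is what allows our bounds to be independent of $m$.

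## Appendix B: Preliminaries

Let $\mathrm F=1-b$ be the fidelity and $D$ the trace distance. We use the following standard facts [24]:

- Uhlmann's theorem.
- Joint concavity and multiplicativity of $\mathrm F$.
- Monotonicity of $\mathrm F$ under channels and in the operator order.
- The inequalities $b\le D\le\sqrt{1-\mathrm F^2}\le\sqrt{2b}$.

We also use three further results.

**Fact 1** (Alberti [22]). $\mathrm F(\rho,\tau)=\inf_{Y>0}\frac12\big(\operatorname{tr}Y\rho+\operatorname{tr}Y^{-1}\tau\big)$.

**Fact 2** (Fan [23]). Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If a real function is continuous and convex in $x\in\mathcal X$, and concave in $y\in\mathcal Y$, then its $\min_x\sup_y$ equals its $\sup_y\min_x$.

**Fact 3** ([5, Theorem 1.2], at accuracy $1/5$). Given $M\ge2$ operators $0\le T_\ell\le I$ in any finite dimension, there is a measurement on $S=\mathcal O(\log M\log(M/\delta'))$ copies of an unknown state $\rho$ that estimates all $\operatorname{tr}T_\ell\rho$ to within $1/5$, with probability at least $1-\delta'$.

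## Appendix C: A hybrid argument without causal order

**Lemma 1.** *For every $N$-run strategy and every channel $\Phi$ there is a probe $\psi$ such that every channel $\mathcal E$ satisfies*

$$D(\rho_{\mathcal E},\rho_\Phi)^4\le32N^2\,b\big(\mathcal E[\psi],\Phi[\psi]\big).$$

*Proof.* **Step 1: Purification.** Let $A$ and $B$ be the input and output spaces. Let $C$ have dimension $2^{n+m}$, so that every channel has a Stinespring isometry $A\to B\otimes C$. Write $\Lambda(\cdot)$ as a partial trace of $W(\cdot)W^\dagger$. For operators $X:A\to B\otimes C$, put $|X\rangle\!\rangle=\sum_i|i\rangle\otimes X|i\rangle$ and define the multilinear map

$$\Psi(X_1,\dots,X_N)=(W\otimes I_{C^{\otimes N}})\,|X_1\rangle\!\rangle\otimes\cdots\otimes|X_N\rangle\!\rangle .$$

Its squared norm is $\operatorname{tr}\Lambda\big(\bigotimes_j\operatorname{tr}_C|X_j\rangle\!\rangle\langle\!\langle X_j|\big)$. This equals one when all $X_j$ are isometries. It is at most one when they are contractions, because a trace-nonincreasing map becomes a channel on adding a completely positive map.

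Abbreviate $\Psi(X)=\Psi(X,\dots,X)$. If $X$ dilates $\mathcal E$, then $\Psi(X)$ purifies $\rho_{\mathcal E}$.

**Step 2: The probe.** Fix a dilation $V$ of $\Phi$. Insert $\Phi$ in all slots except slot $j$. As a function of the Choi matrix $J$ in slot $j$, the output trace is $\operatorname{tr}(Y_jJ)$ for some $Y_j\ge0$. It equals one whenever $J\ge0$ and $\operatorname{tr}_BJ=I$.

One such $J$ is positive definite, so $Y_j$ is orthogonal to all Hermitian matrices with zero partial trace over $B$. Hence $Y_j=\sigma_j^{\mathsf T}\otimes I_B$ for a state $\sigma_j$. With $X$ in slot $j$, this gives

$$\|\Psi(V,\dots,X,\dots,V)\|^2=\operatorname{tr}\sigma_jX^\dagger X .$$

By polarization,

$$\langle\Psi(V),\Psi(V,\dots,X,\dots,V)\rangle=\operatorname{tr}\sigma_jV^\dagger X.\tag{C1}$$

Let $\psi$ purify $\sigma=\frac1N\sum_j\sigma_j$. This probe does not depend on $\mathcal E$.

Given $\mathcal E$, put $F_1=\mathrm F(\mathcal E[\psi],\Phi[\psi])$. By Uhlmann's theorem, $\mathcal E$ has a dilation $V'$ with $\operatorname{tr}\sigma V^\dagger V'=F_1$.

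**Step 3: An analytic disc of contractions.** We connect a multiple of $V'$ to $V$ by an explicit Nevanlinna–Pick interpolant. Fix $0\le r<1$ and set

$$Z=rV',\qquad Q=\frac{I-Z^\dagger V}{1-r^2},\qquad \varphi(z)=Z+z(V-Z)\big(zI+(1-z)Q\big)^{-1}.$$

The operator $Q$ is invertible because $\|Z^\dagger V\|<1$. For $u\in A$, let

$$v=zu+(1-z)Qu,\qquad y=zVu+(1-z)ZQu .$$

Using $V^\dagger V=I$, $Z^\dagger Z=r^2I$ and $I-V^\dagger Z=(1-r^2)Q^\dagger$, we find

$$\begin{aligned}\|v\|^2-\|y\|^2&=(1-r^2)\|Qu\|^2\big(2\operatorname{Re}[\bar z(1-z)]+|1-z|^2\big)\\&=(1-r^2)(1-|z|^2)\|Qu\|^2.\end{aligned}$$

For $|z|<1$, this shows that $v=0$ forces $u=0$. So $\varphi$ is holomorphic on the open unit disc. Since $y=\varphi(z)v$, it also shows that $\|\varphi(z)\|\le1$ there. Moreover, $\varphi$ is holomorphic near $z=1$, and

$$\varphi(0)=Z,\qquad\varphi(1)=V,\qquad\varphi'(1)=(V-Z)Q.$$

**Step 4: The Schwarz lemma.** Let $g(z)=\langle\Psi(V),\Psi(\varphi(z))\rangle$. This function is holomorphic and bounded by one on the disc, and $g(1)=1$. Put $a=|g(0)|$ and $F_N=\mathrm F(\rho_{\mathcal E},\rho_\Phi)$. Uhlmann's theorem gives $a\le r^NF_N<1$.

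The Schwarz–Pick lemma gives $|g(t)|\le(t+a)/(1+at)$ for $0<t<1$. Letting $t\to1$, as in [21], we obtain

$$|g'(1)|\ge\frac{1-a}{1+a}\ge\frac{1-F_N^2}{(1+F_N)^2}\ge\frac{D(\rho_{\mathcal E},\rho_\Phi)^2}{4}.$$

On the other hand, the product rule and Eq. (C1) give

$$0\le g'(1)=N\,\frac{\operatorname{tr}\sigma(I-V^\dagger Z)(I-Z^\dagger V)}{1-r^2}\le N\,\frac{1-2rF_1+r^2}{1-r^2}.$$

Substitute $r=(1-s)/(1+s)$ with $s\in(0,1]$. The last fraction becomes $\frac{1-F_1}{2s}+\frac{(1+F_1)s}{2}$, whose infimum is $\sqrt{1-F_1^2}$. Therefore $D(\rho_{\mathcal E},\rho_\Phi)^2\le4N\sqrt{2(1-F_1)}$. Squaring proves the lemma. ∎

## Appendix D: Refuting convex statements

A *passive experiment* is a map $e:\mathcal E\mapsto\mathcal E[\omega]$. An *incoherent experiment* is such a map followed by a measurement with finitely many outcomes. Both are linear in $\mathcal E$.

Each type is closed under choosing one of finitely many experiments at random and recording the choice. The resulting infidelity is the average of the individual infidelities. Outputs of incoherent experiments are classical, so a joint measurement on them is just classical post-processing.

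**Lemma 2.** *Let $\mathcal C,\mathcal C_1,\dots,\mathcal C_M$ be nonempty compact convex sets of channels, with $M\ge2$. Let $w$ be a probability vector, let $\beta\in(0,1]$, and put $\lambda=\lceil\log_2(8/\beta)\rceil$. Fix a type of experiment. Suppose that for every $\Phi\in\mathcal C$ and every choice of $\mathcal E_\ell\in\mathcal C_\ell$, some experiment $e$ of that type satisfies*

$$\sum_\ell w_\ell\,b\big(e(\mathcal E_\ell),e(\Phi)\big)\ge\beta.\tag{D1}$$

*Then there is a procedure, using experiments of that type and calls to Fact 3, with the following guarantee. If the true process $\mathcal E$ lies in $\mathcal C$ and all calls are accurate, it returns a set $\mathcal B$ of indices such that:*

1. *$\mathcal E\notin\mathcal C_\ell$ for all $\ell\in\mathcal B$;*
2. *$w(\mathcal B)\ge\beta/(4\lambda)$;*
3. *at most $32\lambda S\,w(\mathcal B)/\beta$ runs were used.*

*Proof.* **Step 1: One experiment.** The left side of Eq. (D1) is continuous and convex on $\mathcal C\times\prod_\ell\mathcal C_\ell$. It is affine under recorded mixtures of experiments. By Fact 2, one experiment $e$ makes it at least $3\beta/4$ for all choices of the channels.

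**Step 2: One observable per statement.** For positive definite $Y_1,\dots,Y_M$, consider

$$\sum_\ell w_\ell\Big(1-\tfrac12\operatorname{tr}Y_\ell\,e(\mathcal E_\ell)-\tfrac12\operatorname{tr}Y_\ell^{-1}e(\Phi)\Big).$$

This is affine in the channels. It is concave in $(Y_\ell)$, because inversion is operator convex. By Facts 1 and 2, some fixed $(Y_\ell)$ makes it at least $\beta/2$ for all choices of the channels. For the true process $\mathcal E$, define

$$a_\ell=\max_{\mathcal E'\in\mathcal C_\ell}\operatorname{tr}Y_\ell\,e(\mathcal E'),\qquad c_\ell=\operatorname{tr}Y_\ell^{-1}e(\mathcal E),\qquad u_\ell=1-\frac{a_\ell+c_\ell}2 .$$

Then $u_\ell<1$, and taking $\Phi=\mathcal E$ gives $\sum_\ell w_\ell u_\ell\ge\beta/2$. The learner knows $Y_\ell$ and $a_\ell$, but not $u_\ell$.

**Step 3: Tests.** Define a test $T_{\ell,k}$ on $e(\mathcal E)^{\otimes k}$ as follows. Measure $Y_\ell/a_\ell$ on each copy, and accept if the product $\Xi$ of the outcomes is at least $4$.

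If $\mathcal E\in\mathcal C_\ell$, then $\mathbb E\,\Xi\le1$, so the test accepts with probability at most $1/4$. If $u_\ell\ge2/k$, Markov's inequality bounds the rejection probability by

$$4\,\mathbb E\,\Xi^{-1}=4(a_\ell c_\ell)^k\le4(1-u_\ell)^{2k}\le4\exp(-4)<1/4 .$$

Apply Fact 3 to these $M$ tests with $k=2^j$, at a cost of $2^jS$ runs. Let $\mathcal B_j$ consist of the indices whose estimated acceptance probability exceeds $1/2$. If the call is accurate, $\mathcal B_j$ has property 1 and contains every $\ell$ with $u_\ell\ge2^{1-j}$.

**Step 4: Choosing the scale.** Every $u<1$ satisfies

$$u\le2^{1-\lambda}+\sum_{j=2}^\lambda2^{2-j}\,\mathbf 1[u\ge2^{1-j}],$$

and $2^{1-\lambda}\le\beta/4$. Averaging over $w$ shows that some $j\in\{2,\dots,\lambda\}$ has

$$w\{\ell:u_\ell\ge2^{1-j}\}\ge\frac{2^j\beta}{16\lambda}.$$

The procedure computes $\mathcal B_2,\mathcal B_3,\dots$ and returns the first set with $w(\mathcal B_j)\ge2^j\beta/(16\lambda)$. Such a set exists when the calls are accurate, and it has property 2. The total cost is at most $2^{j+1}S\le32\lambda S\,w(\mathcal B_j)/\beta$. ∎

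## Appendix E: Proofs of the main theorems

### 1. A general simulation theorem

All three theorems follow from one principle. Guarantees that a strategy offers on convex sets can be inherited by a passive model.

**Theorem 4.** *Fix an $N$-run strategy and $\eta,\delta\in(0,1/3]$. Let $\mathcal C_1,\dots,\mathcal C_M$ be nonempty compact convex sets of channels, with $M\ge2$. Suppose that operators $0\le\Pi_\ell\le I$ and numbers $v_\ell\in[0,1]$ satisfy*

$$\operatorname{tr}\Pi_\ell\rho_{\mathcal E'}\ge v_\ell\quad\text{for all }\mathcal E'\in\mathcal C_\ell .$$

*Then there is a passive model that, for every $\mathcal E\in\bigcup_\ell\mathcal C_\ell$, outputs with probability at least $1-\delta$ a description of a state $\bar\tau$ with*

$$\operatorname{tr}\Pi_\ell\bar\tau\ge v_\ell-\eta\quad\text{for all $\ell$ such that }\mathcal E\in\mathcal C_\ell .$$

*It uses $\mathcal O\big(N^2\eta^{-5}\log^4(MN/\eta\delta)\big)$ runs.*

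*Proof.* Call $\ell$ *true* if $\mathcal E\in\mathcal C_\ell$. Let $\mathcal C$ be the convex hull of $\bigcup_\ell\mathcal C_\ell$, and put

$$\Delta_\ell(\tau)=v_\ell-\operatorname{tr}\Pi_\ell\tau\in[-1,1],\qquad\beta=\frac{\eta^4}{512N^2},\qquad T=\Big\lceil\frac{16\ln M}{\eta^2}\Big\rceil .$$

Start with weights $\mu_\ell=1$, and let $w$ denote the normalized weights. Repeat the following until $T$ free steps have occurred.

- *Free step.* If some state $\tau$ has $\sum_\ell w_\ell\Delta_\ell(\tau)\le\eta/2$, record it and multiply each $\mu_\ell$ by $\exp(\eta\Delta_\ell(\tau)/4)$.
- *Experimental step.* Otherwise, apply Lemma 2 with passive experiments and set $\mu_\ell=0$ for $\ell\in\mathcal B$.

Output the average $\bar\tau$ of the recorded states.

**Lemma 2 applies.** In an experimental step, take any $\Phi\in\mathcal C$ and any $\mathcal E_\ell\in\mathcal C_\ell$. The state $\rho_\Phi$ did not qualify for a free step, so

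$$\sum_\ell w_\ell D(\rho_{\mathcal E_\ell},\rho_\Phi)\ge\sum_\ell w_\ell\Delta_\ell(\rho_\Phi)>\eta/2 .$$

Let $\psi$ be the probe that Lemma 1 assigns to $\Phi$. Jensen's inequality gives

$$\sum_\ell w_\ell\,b(\mathcal E_\ell[\psi],\Phi[\psi])\ge\frac{(\eta/2)^4}{32N^2}=\beta.\tag{E1}$$

**Accuracy.** Assume for now that all calls to Fact 3 are accurate. Then no true index is ever deleted.

Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, a free step multiplies the total weight by at most $\exp(3\eta^2/16)$. An experimental step multiplies it by $1-w(\mathcal B)\le\exp(-w(\mathcal B))$. Comparing the final weight of a true index with the total gives

$$\frac{\eta T}{4}\,\Delta_\ell(\bar\tau)\le\ln M+\frac{3\eta^2T}{16}.$$

Hence $\Delta_\ell(\bar\tau)\le\eta$.

**Cost.** A true index exists, and its weight never falls below $\exp(-\eta T/4)$. At every time, the experimental steps so far therefore satisfy

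$$\sum w(\mathcal B)\le H:=\ln M+\frac{3\eta^2T}{16}+\frac{\eta T}4=\mathcal O\Big(\frac{\ln M}\eta\Big).$$

By property 2 of Lemma 2, the procedure terminates. By property 3, it uses at most

$$32\lambda SH/\beta\tag{E2}$$

runs. Each call uses at least $S$ runs, so there are at most $R=\lceil32\lambda H/\beta\rceil$ calls.

Set $\delta'=\delta/R$. Abort if either budget would be exceeded or if Lemma 2 returns no set. Each call uses fresh runs, so all calls are accurate with probability at least $1-\delta$. With $L=\log(MN/\eta\delta)$, we have $\lambda=\mathcal O(L)$, $S=\mathcal O(L^2)$ and $H=\mathcal O(L/\eta)$. Substituting into Eq. (E2) proves the bound. ∎

### 2. Proof of Theorem 1

Write $\mathcal F=\bigcup_{i=1}^K\mathcal F_i$. Use indices $\ell=(i,x,\theta,\pm)$ with $\theta\in\gamma\mathbb Z\cap[-2,2]$, and set

$$\mathcal C_\ell=\{\mathcal E'\in\mathcal F_i:\ \pm(f_{\mathcal E'}(x)-\theta)\ge0\}.$$

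Discard the empty sets. The rest are compact and convex, and $\log M=\mathcal O(n+\log(K/\gamma))$.

Let $\Pi_\ell$ be the measurement operator for the event that the quantum model's prediction $y$ on input $x$ satisfies $\pm(y-\theta)\ge-\epsilon$. The hypothesis of Theorem 4 holds with $v_\ell=2/3$. Apply it with $\eta=1/10$, and let $h(x)$ be a median of the prediction for $x$ on the state $\bar\tau$.

For each $x$, choose grid points $\theta_-\le f_{\mathcal E}(x)\le\theta_+$ within $\gamma$ of $f_{\mathcal E}(x)$. On $\bar\tau$, each of the events $y\ge\theta_--\epsilon$ and $y\le\theta_++\epsilon$ has probability at least $2/3-1/10>1/2$. Every median therefore lies in $[\theta_--\epsilon,\theta_++\epsilon]$. This holds for all $x$ simultaneously. ∎

### 3. Proof of Theorem 2

(a) Put $\eta'=\eta/5$. Let $\Phi_i$ be the centers of the balls, and write $\rho_i=\rho_{\Phi_i}$. For small $c$, the radius is at most $\eta'^4/(16N^2)$. Lemma 1 and the inequality $b\le D$ then give $D(\rho_{\mathcal E'},\rho_i)\le\eta'$ for every channel $\mathcal E'$ in ball $i$. If $K=1$, output $\rho_1$.

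Otherwise, for $i\ne j$ choose projectors with $\Pi_{ji}=I-\Pi_{ij}$ and $\operatorname{tr}\Pi_{ij}(\rho_i-\rho_j)=D(\rho_i,\rho_j)$. Let $\mathcal C_{ij}$ be the set of channels in ball $i$, and let $v_{ij}=\max\{0,\operatorname{tr}\Pi_{ij}\rho_i-\eta'\}$. Apply Theorem 4 with accuracy $\eta'$. Output any $\rho_i$ such that

$$\operatorname{tr}\Pi_{ij}\bar\tau\ge\operatorname{tr}\Pi_{ij}\rho_i-2\eta'\quad\text{for all }j\ne i.$$

The index $i_0$ of a ball containing $\mathcal E$ qualifies. If another index $i$ qualifies, adding the inequalities for $(i,i_0)$ and $(i_0,i)$ gives $D(\rho_i,\rho_{i_0})\le4\eta'$. Thus $D(\rho_i,\rho_{\mathcal E})\le\eta$.

(b) Cut the circuit into $N'=\lceil N/k\rceil\le2N/k$ blocks of at most $k$ runs each. Let $\widetilde{\mathcal E}$ be the channel that reads a block number and applies that block to the circuit's memory, padded to a common dimension. The circuit is an $N'$-run strategy for $\widetilde{\mathcal E}$.

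The map $\mathcal E\mapsto\widetilde{\mathcal E}$ is $k$-Lipschitz in diamond norm. The new family is therefore covered by $K$ balls of radius $ck\eta^4/N^2\le4c\eta^4/N'^2$. After decreasing $c$ by a factor of four, part (a) applies. It uses $\widetilde{\mathcal E}$ a total of $\mathcal O(N'^2L^4/\eta^5)$ times, whatever the size of the memory, and each use costs at most $k$ runs. ∎

### 4. Proof of Theorem 3

Take the sets and operators of Appendix E 2 with $K=1$, so that $\mathcal C\subseteq\mathcal F$. Run the procedure of Theorem 4 with $\eta=1/10$ and $\delta=1/3$, but with incoherent experiments and the given $\beta$.

Suppose the hypothesis of Lemma 2 holds for every $w$ that admits no free step. Then the analysis is unchanged, and Eq. (E2) gives (i).

Otherwise, some such $w$, some $\Phi\in\mathcal C$ and some $\mathcal E_\ell\in\mathcal C_\ell$ violate Eq. (D1) for every incoherent experiment. This is Eq. (5). Since $w$ admits no free step, the derivation of Eq. (E1) gives Eq. (4). ∎

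## Appendix F: Examples with a large advantage from coherent control

### 1. A lower bound for learning in rounds

The next lemma is a form of Hellinger subadditivity; compare [28].

**Lemma 3.** *Consider a model that keeps only classical data between rounds. Let $b_t$ be the infidelity between the states that its round-$t$ preparation produces under $\mathcal E$ and under $\Phi$. If some event has probability at least $2/3$ under $\Phi$ and at most $1/3$ under $\mathcal E$, then*

$$\mathbb E_\Phi\sum_tb_t\ge10^{-3}.$$

*Proof.* Stop the model just before $\sum_tb_t$ would exceed $a=1/200$. We claim that from any history with remaining budget $a'$, the two laws of the stopped continuation have fidelity at least $1-a'$. This follows by backward induction, since $(1-b)(1-a'+b)\ge1-a'$ for $0\le b\le a'$.

The stopped records are thus within total variation distance $\sqrt{2a}=1/10$. So under $\Phi$ the model is stopped with probability at least $1/3-1/10$. It follows that $\mathbb E_\Phi\sum_tb_t\ge7/6000$. ∎

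### 2. Proof of Proposition 1(a)

The example combines the advantage of sequential Hamiltonian estimation [25] with the averaging used in random compilation [26].

Let $d=2^q$ and $\theta=d^{-1/2}$. Let $P_1,\dots,P_{d^2-1}$ be the nonidentity Pauli operators on $q$ qubits. The input consists of a $2q$-qubit address, a flag qubit and a $q$-qubit sensor, so $n=3q+1$.

Put $U_0=I$. For $s\ne0$, let $U_s$ flip the flag if the address is $s$, and apply $\exp(i\theta P_s)$ to the sensor regardless of the address. Let $\mathcal F$ consist of all mixtures $\sum_sp_sU_s(\cdot)U_s^\dagger$, and let $O$ project onto flag value $1$. Predicting $f$ amounts to estimating $p_s$ for all $s\ne0$.

*Quantum upper bound.* At address $0$, one run acts on the sensor as $\exp(i\theta H)$, up to $\mathcal O(\theta^2)$ in diamond norm. Here $H=\sum_{s\ne0}p_sP_s$, so $\|H\|\le1$. Pass half of a maximally entangled state through $k=\lfloor1/(10\theta)\rfloor$ runs, and measure in the Bell basis. With $t=k\theta\le1/10$, each $s\ne0$ with $p_s\ge1/10$ satisfies

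$$|\operatorname{tr}P_s\exp(itH)|/d\ge tp_s-t^2/2\ge t/20 .$$

Such an $s$ therefore appears with probability at least $t^2/400-\mathcal O(\theta)=\Omega(1)$.

There are at most ten such $s$, so a constant number of repetitions lists them all with probability $0.9$. A constant number of runs on basis states then estimates each listed $p_s$. Estimate the others by zero. This gives error $1/10$ with $\mathcal O(\sqrt d)$ runs.

*Passive lower bound.* A model with error below $1/2$ distinguishes $U_0$ from every $U_s$. We may assume it uses at most $d$ runs. Consider a round with $k\le d$ runs on an arbitrary joint probe $\psi$, which we may take to be pure. Its infidelity is at most

$$\tfrac12\|(U_s^{\otimes k}-I)\psi\|^2\le4\sum_{i=1}^k\Pr[\text{address}_i=s]+\theta^2\Big\langle\Big(\sum_{i=1}^kP_s^{(i)}\Big)^2\Big\rangle_\psi .$$

We have $\sum_{s\neq0}P_s\otimes P_s=d\,\mathrm{SWAP}-I\le(d-1)I$. The average of the bound over $s\ne0$ is therefore at most

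$$\frac{4k}{d^2-1}+\frac1d\Big(k+\frac{k^2}{d+1}\Big)=\mathcal O(k/d).$$

Averaging Lemma 3 over $s$, with $\Phi$ the identity channel, shows that $\Omega(d)$ runs are needed. ∎

### 3. Proof of Proposition 1(b)

Let $d=2^{n/2}$ and $t=\lfloor\sqrt d\rfloor$. By Carathéodory's theorem, some distribution $\nu$ on at most $d^{2(t+1)}+1$ pure states in $\mathbb C^d$ matches the Haar moments up to order $t+1$.

The input consists of an address and a key register, each of dimension $d$. For $\phi\in\operatorname{supp}\nu$ and $s\in\{1,\dots,d-1\}$, the channel $\mathcal E_{\phi,s}$ measures the address, and tests the key register with the projector $|\phi\rangle\langle\phi|$. It discards the input and emits three registers:

- a flag, equal to $1$ exactly when the address was $s$;
- a message, equal to $s$ if the key passed and to $0$ otherwise;
- a fresh copy of $\phi$.

The channel $\Phi_\phi$ always emits flag $0$, message $0$ and a copy of $\phi$. Let $\mathcal F$ contain all these channels, and let $O$ project onto flag value $1$. Then $\log K=\mathcal O(\sqrt d\log d)$.

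A sequential model obtains $\phi$ in its first run and uses it as the key in its second. The message determines $f$ exactly.

Now consider a passive model with $T\le t$ runs and error below $1/2$. It distinguishes $\Phi_\phi$ from $\mathcal E_{\phi,s}$. For any probe $\omega$, the branch of $\mathcal E_{\phi,s}[\omega]$ with flag and message both zero lies below both $\mathcal E_{\phi,s}[\omega]$ and $\Phi_\phi[\omega]$ in the operator order. Its trace is thus a lower bound on their fidelity, so

$$b(\mathcal E_{\phi,s}[\omega],\Phi_\phi[\omega])\le\Pr[\text{address}=s]+\langle\phi|\omega_{\rm key}|\phi\rangle .$$

The infidelity of a round is at most the sum of these bounds over its runs.

Under $\Phi_\phi$, each probe is determined by a measurement on at most $T$ copies of $\phi$. For Haar-random $\phi$, any guess formed in this way has expected squared overlap at most $(T+1)/(T+d)$ [27]. This expectation involves only moments up to order $T+1$, so the same bound holds for $\phi\sim\nu$. Averaging Lemma 3 over $\phi\sim\nu$ and uniform $s$ gives

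$$10^{-3}\le T\Big(\frac1{d-1}+\frac{T+1}{d}\Big).$$

Hence $T=\Omega(\sqrt d)=\Omega(2^{n/4})$. ∎
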